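# Effect of many voltage probes on the conductance of a chaotic cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dephasing in a quantum dot is usually represented by a single voltage probe. We study a cavity with two ideal contacts and any number of independent probes, in the circular ensembles with ($\beta=1$) and without ($\beta=2$) time-reversal symmetry, and prove that one probe cannot in general replace many. For strong dephasing or wide contacts we find the leading quantum correction to the conductance, uniformly over all arrangements of probes. The weak-localization correction contains a new term, which can double it. For many weakly coupled channels of finite total strength we obtain all limiting conductance distributions and, for $\beta=1$, a necessary and sufficient condition for the single-probe model to hold. For weak dephasing and single-channel contacts, single-channel probes leave weak localization unchanged to first order, whereas one many-channel probe does not.

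## I. Introduction

An electron that leaves a conductor through a voltage probe is replaced by one with an unrelated phase. Büttiker [1] turned this observation into a model of dephasing, and Marcus et al. [2] applied it to quantum dots. Brouwer and Beenakker [3] and Baranger and Mello [4] computed the resulting conductance statistics of a chaotic cavity. To describe dephasing that occurs throughout the cavity, Brouwer and Beenakker [5] later gave the probe infinitely many weakly coupled channels, with total transparency $\gamma$. For wide contacts, with $N=N_1+N_2$ channels, the single-probe theory gives [5,6]

$$\langle G\rangle=\frac{N_1N_2}{N}\Big(1-\frac{\delta_{\beta1}}{N+\gamma}\Big),\tag{1.1}$$

in units of $2e^2/h$. Formulas of this type are used to measure dephasing times [7].

A single probe conserves current only globally: it absorbs an electron at one point and may reinject it at any other. Local conservation requires many probes, each with its own voltage, as in the model of D'Amato and Pastawski [8]. Whitney, Jacquod, and Petitjean [9] treated several probes semiclassically and found qualitatively the same behavior as for one. Förster et al. [10] showed that one single-channel probe is equivalent to a phase average, and that several are not. Time-resolved monitoring has recently been compared with a probe in Ref. [11]. To our knowledge, the random-matrix problem with an unbounded number of independent probes has not been solved. The difficulty is that $G$ is then the conductance of a large network with random, correlated links.

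One might expect chaotic motion to make the point of reinjection irrelevant. We show that it does not. When $N+\gamma$ is large, Eq. (1.1) is replaced by

$$\langle G\rangle\simeq\frac{N_1N_2}{N}\Big(1-\frac{\delta_{\beta1}}{N+\gamma}-\frac{\delta_{\beta1}\,\kappa\gamma}{(N+\gamma)^2}\Big),\tag{1.2}$$

where $\kappa\in[0,1]$ is the inverse effective number of channels per probe. At finite $\gamma$, the distribution of Ref. [5] is one member of an infinite family. For $\beta=1$ it is the correct limit if and only if $\kappa\to0$.

Section II defines the model. Sections III, IV, and V treat large $N+\gamma$, finite $\gamma$, and small $\gamma$. Each concludes with the theorem that it proves.

## II. Formulation of the problem

The cavity has $M$ channels. Of these, $N_1\ge1$ and $N_2\ge1$ belong to contacts 1 and 2. The others are partitioned into probes $p$. Channel $j$ has transparency $\Gamma_j\in(0,1]$, with $\Gamma_j=1$ in the contacts. We define

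$$\gamma_p=\sum_{j\in p}\Gamma_j,\quad \gamma=\sum_p\gamma_p,\quad g=N+\gamma,\quad G_{\rm cl}=\frac{N_1N_2}{N},\quad \chi=\delta_{\beta1}.$$

The *shape* $w(p)$ of a probe is the sequence $(\Gamma_j/\gamma_p)_{j\in p}$, in decreasing order and padded with zeros. It lies in Kingman's simplex [12], $\{w_1\ge w_2\ge\dots\ge0,\ \sum w_i\le1\}$, which is compact in the $\ell^2$ norm $|w|$. Put

$$\nu=\sum_p\frac{\gamma_p}{\gamma}\,\delta_{w(p)},\qquad \kappa=\int|w|^2d\nu=\frac1\gamma\sum_p\frac1{\gamma_p}\sum_{j\in p}\Gamma_j^2 .\tag{2.1}$$

If every probe has $k$ equal channels, then $\kappa=1/k$.

As in Ref. [3], the scattering matrix $S$ is distributed according to the Poisson kernel. Let $\Gamma={\rm diag}(\Gamma_j)$ and $r=(1-\Gamma)^{1/2}$. Then [13]

$$S=r-\Gamma^{1/2}Y\Gamma^{1/2},\qquad Y=(U^{-1}-r)^{-1},\tag{2.2}$$

with $U$ taken from the circular orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. Unitarity of $Y^{-1}+r$ gives

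$$Y^\dagger\Gamma Y=1+rY+Y^\dagger r,\qquad Y\Gamma Y^\dagger=1+Yr+rY^\dagger .\tag{2.3}$$

Write $\zeta={\rm tr}\,\Gamma rY$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. By Eq. (2.3) and the invariance $U\to e^{i\phi}U$,

$$\|S-r\|_2^2=g+2\,{\rm Re}\,\zeta,\qquad \langle\|S-r\|_2^2\rangle=g .\tag{2.4}$$

Let $T_{jk}=|S_{jk}|^2$. A terminal (contact or probe) used as an index implies a sum over its channels. The voltages $V_j$ are constant on each terminal, and the currents are

$$(\Lambda V)_j=\sum_kT_{jk}(V_j-V_k).$$

Each probe draws zero total current. The conductance $G$ is the current in contact 1 when $V=1$ there and $V=0$ in contact 2. We write $G_*$ for the conductance of the same $S$ with all probes joined into one.

We use three standard facts about such networks [14].

(i) The probe voltages are hitting probabilities of a random walk, so they lie in $[0,1]$. Because $T$ is doubly stochastic, probes from which no contact can be reached are decoupled and may be ignored.

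(ii) Call $f$ admissible if it is constant on terminals and equals 1 and 0 on contacts 1 and 2. For $\beta=1$, $G$ is the minimum of $f^T\Lambda f$ over admissible $f$. In particular $G\le G_*$.

(iii) For any two unitary matrices $S$ and $S'$,

$$|G-G'|\le\Delta(S,S')\equiv\sum_{j\ne k}|T_{jk}-T'_{jk}| .\tag{2.5}$$

Indeed, let $V$ solve the problem for $\Lambda$, and $V'$ the problem for the transpose of $\Lambda'$. Then $f^T\Lambda V=G$ and $V'^T\Lambda'f=G'$ for every admissible $f$. Hence $G-G'=V'^T(\Lambda-\Lambda')V$, and (i) gives the bound.

## III. Strong dephasing or wide contacts

Here $g$ is large and everything else is arbitrary. For a random variable, $\mathcal O(a)$ means that each $L^q$ norm is at most $C_qa$ for $g\ge g_q$. The constants do not depend on the arrangement or on channel indices.

### A. Gaussian approximation

The ensemble is invariant under $\delta U=ZU+\chi UZ^T$ for anti-Hermitian $Z$. The corresponding derivation is

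$$\partial_ZY=(1+Yr)ZY+\chi YZ^T(1+rY),$$
$$\partial_ZY^\dagger=-Y^\dagger Z(1+rY^\dagger)-\chi(1+Y^\dagger r)Z^TY^\dagger .$$

It is complex linear in $Z$, so $\langle\partial_ZF\rangle=0$ for every matrix $Z$ and every polynomial $F$ in the entries of $Y$ and $\bar Y$. Apply this with $Z=e_ae_j^T$ to $\Gamma_aY_{ak}F$ and sum over $a$. With $B=Y^T\Gamma(1+rY)$, the result is

$$\big\langle[(g+\zeta)Y_{jk}+\chi B_{jk}]F\big\rangle=-\langle\mathcal DF\rangle,\tag{3.1}$$

where the derivation $\mathcal D$ acts by

$$\mathcal DY_{lm}=[(1+Yr)\Gamma Y]_{lk}Y_{jm}+\chi Y_{lj}B_{km},$$
$$\mathcal D\bar Y_{lm}=-(Y^\dagger\Gamma Y)_{mk}(1+rY^\dagger)_{jl}-\chi(1+Y^\dagger r)_{mj}(Y^T\Gamma Y^\dagger)_{kl}.$$

Let $\mu$ be the largest $|Y_{ab}|$ with $a,b\in\{j,k,l,m\}$. Equation (2.3) and the Cauchy–Schwarz inequality give $|(Yr\Gamma Y)_{ab}|\le1+2\mu$. Since $Y^T=Y$ when $\chi=1$, we obtain $|\chi B_{jk}|\le C(1+\mu)$ and

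$$|\mathcal DY_{lm}|+|\mathcal D\bar Y_{lm}+\delta_{jl}\delta_{km}+\chi\delta_{jm}\delta_{kl}|\le C(\mu+\mu^2).\tag{3.2}$$

Take $F=\bar Y_{jk}|Y_{jk}|^{2q-2}$ for the entry with the largest $L^{2q}$ norm, and call that norm $s$. It is finite because $\|r\|<1$. By Eq. (2.4), $g+{\rm Re}\,\zeta\ge g/2$. The real part of Eq. (3.1) therefore gives $gs^{2q}\le C_q(s^{2q-2}+s^{2q})$, so that

$$Y_{jk}=\mathcal O(g^{-1/2}),\qquad \zeta/g=\mathcal O(g^{-1/2}).$$

Set $y=\sqrt g\,Y$. Let $\partial_{lm}$ and $\bar\partial_{lm}$ be the formal derivatives with respect to $y_{lm}$ and $\bar y_{lm}$. Equation (3.1) becomes

$$\langle y_{jk}F\rangle=\langle(\bar\partial_{jk}+\chi\bar\partial_{kj})F\rangle+\Big\langle\epsilon F+\sum_{lm}(\epsilon_{lm}\partial_{lm}F+\epsilon'_{lm}\bar\partial_{lm}F)\Big\rangle,\tag{3.3}$$

where all the $\epsilon$'s are $\mathcal O(g^{-1/2})$ and do not depend on $F$.

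Without the last term, this is integration by parts for the circular complex Gaussian matrix $\tilde y$ with $\langle\tilde y_{jk}\overline{\tilde y_{lm}}\rangle=\delta_{jl}\delta_{km}+\chi\delta_{jm}\delta_{kl}$. By induction, the moments of degree $n$ of $y$ and $\tilde y$ differ by at most $C_ng^{-1/2}$.

Let $\sqrt{G_{\rm cl}}\,v_j$ equal $N_2/N$ in contact 1, $-N_1/N$ in contact 2, and zero in the probes. Then $\sum v_j=0$ and $\sum v_j^2=1$. Define

$$\alpha_j=\sum_cv_c|y_{jc}|^2,\qquad\alpha'_j=\sum_cv_c|y_{cj}|^2,\qquad X=\sum_{c,c'}v_cv_{c'}|y_{cc'}|^2 .\tag{3.4}$$

**Lemma 1.** *The average of a product of $n$ variables from Eq. (3.4) differs from its Gaussian value by at most $C_ng^{-1/2}$.*

*Proof.* Expand the product. Group the terms by the pattern of coincidences of the summed indices with each other and with the fixed indices. Both ensembles are invariant under permutations of the contact channels, so both averages are constant within a pattern. By inclusion–exclusion, the sum of the coefficients over a pattern is a fixed polynomial in individual $v_j$'s and in the power sums $\sum_cv_c^k$, $k\ge1$. All of these have modulus at most one. ∎

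We now work in $\ell^2(\pi)$, with probability weights $\pi_j=\Gamma_j/g\le1/g$ and inner product $(\cdot,\cdot)$. Let $W_{jk}=|y_{jk}|^2-1$ and $(Wf)_j=\sum_k\pi_kW_{jk}f_k$.

**Lemma 2.** *The operator norm of $W$ is $\mathcal O(g^{-1/8})$.*

*Proof.* Put $\Omega_{ik}=\sum_j\pi_jW_{ij}W_{kj}=\mathcal O(1)$. Fix $i\ne k$ and write $\Omega=\Omega_{ik}$, so that

$$\langle\Omega^{2q}\rangle=\sum_j\pi_j\langle(y_{ij}\bar y_{ij}-1)W_{kj}\Omega^{2q-1}\rangle .$$

Apply Eq. (3.3) to $y_{ij}$, with $F=\bar y_{ij}W_{kj}\Omega^{2q-1}$. In the main term, the derivative of $\bar y_{ij}$ cancels the $-1$, apart from a term $j=i$ of weight at most $1/g$. The derivative of $W_{kj}$ vanishes, and that of $\Omega$ is $\mathcal O(1/g)$. In the error term we use $\sum_{lm}(|\partial_{lm}\Omega|+|\bar\partial_{lm}\Omega|)=\mathcal O(1)$.

Thus $\langle\Omega^{2q}\rangle=\langle\mathcal O(g^{-1/2})\,\Omega^{2q-2}\rangle$, and Hölder's inequality gives $\Omega=\mathcal O(g^{-1/4})$. Finally $\|W\|^4\le\sum_{ik}\pi_i\pi_k\Omega_{ik}^2=\mathcal O(g^{-1/2})$, because the terms $i=k$ have total weight at most $1/g$. ∎

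### B. The probe voltages

By Eq. (2.3),

$$d_j\equiv\sum_k\pi_k|y_{jk}|^2=\sum_k\pi_k|y_{kj}|^2=1+2r_j{\rm Re}\,Y_{jj}.$$

Hence $\Lambda=\Gamma L$, where

$$Lf=f-(1,f)+\mathcal Ef,\qquad\mathcal E={\rm diag}(d_j-1)-W .$$

Both $L$ and its adjoint $L^*$ annihilate constants. Since $d_j=1$ in the contacts, $Lv=v-\alpha/g$, $L^*v=v-\alpha'/g$, and $(1,\alpha)=(1,\alpha')=0$.

Let $\Pi$ be the orthogonal projection onto functions that vanish in the contacts and are constant on each probe. After a constant shift, the voltages are $V=\sqrt{G_{\rm cl}}\,(v+\varphi/g)$ with $\varphi=\Pi\varphi$. The probe conditions and the conductance read

$$\Pi L\varphi=\Pi\alpha,\qquad G=G_{\rm cl}\Big(1-\frac{X+(\alpha',\varphi)}{g}\Big).\tag{3.5}$$

Put $\varphi_0=(1,\varphi)$ and $\psi=\varphi-\varphi_0$.

The operator $\mathcal E$ need not be small, because among very many channels a few may have $d_j$ far from one. These channels are controlled by fact (i), which together with $G_{\rm cl}\ge\frac12$ gives $|\psi_j|\le3g$. Separating the channels with $|d_j-1|>g^{-1/4}$, we find

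$$\|\mathcal E\psi\|\le\eta\|\psi\|+\delta,$$
$$\eta=g^{-1/4}+\|W\|=\mathcal O(g^{-1/8}),\qquad\delta=3g^3\|(d-1)^9\|=\mathcal O(g^{-3/2}).$$

The inner product of the first of Eqs. (3.5) with $\varphi$ gives $\|\psi\|^2+(\psi,\mathcal E\psi)=(\psi,\alpha)$. Distinguishing the cases $\eta\le\frac12$ and $\eta>\frac12$,

$$\|\psi\|\le2\|\alpha\|+2\delta+3g(2\eta)^8=\mathcal O(1).$$

Consequently $\|\mathcal E\psi\|=\mathcal O(g^{-1/8})$.

The same equation states that $\psi=\Pi\alpha-\Pi\mathcal E\psi-\varphi_01_{\rm c}$, where $1_{\rm c}$ is the indicator of the contacts. Therefore

$$(\alpha',\varphi)=(\alpha',\psi)=(\alpha',\Pi\alpha)-\varphi_0(\alpha',1_{\rm c})+\mathcal O(g^{-1/8}).\tag{3.6}$$

Consider the second term on the right. Since $\|\psi\|^2\ge\varphi_0^2N/g$, its modulus is at most $\|\psi\|\sqrt{N/g}\,|a|$, where $a$ is the mean of $\alpha'_c$ over the $N$ contact channels. In the Gaussian model $a$ is a centered sum of independent terms, with $\langle a^4\rangle\le C/N^2$. Lemma 1 gives $(N/g)^2\langle a^4\rangle\le Cg^{-1/2}$ in the true model. So this term has $L^2$ norm at most $Cg^{-1/8}$.

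With $\pi_p=\gamma_p/g$, the first term is

$$(\alpha',\Pi\alpha)=\sum_p\frac1{\pi_p}\sum_{j,k\in p}\pi_j\pi_k\,\alpha'_j\alpha_k .$$

In the Gaussian model the pairs $(\alpha_j,\alpha'_j)$ of different probe channels are independent and centered. They have bounded fourth moments, and $\langle\alpha_j\alpha'_j\rangle=\chi$. The contributions of the probes are thus independent. That of probe $p$ has mean $\chi s_p$ and second moment at most $Cs_p^2$, where

$$s_p=\pi_p^{-1}\sum_{j\in p}\pi_j^2\le1/g,\qquad\sum_ps_p=\kappa\gamma/g .$$

The coefficients $\pi_j\pi_k/\pi_p$ sum to at most one, so Lemma 1 transfers this to the true model:

$$\big\langle[(\alpha',\Pi\alpha)-\chi\kappa\gamma/g]^2\big\rangle\le Cg^{-1/2}.$$

For bounded $g$ the estimates below are trivial, because $|X|\le g$ and $G\le2G_{\rm cl}$. We have proved the following.

**Theorem 1.** *For $\beta=1,2$, all $N_1,N_2$, and every arrangement of probes,*

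$$G=G_{\rm cl}\Big[1-\frac1g\Big(X+\delta_{\beta1}\frac{\kappa\gamma}{g}+\varepsilon\Big)\Big],\qquad\langle\varepsilon^2\rangle^{1/2}\le Cg^{-1/8},\tag{3.7}$$

*with an absolute constant $C$. The $n$th moment of $X$ differs from that of $\sum v_cv_{c'}|\tilde y_{cc'}|^2$ by at most $C_ng^{-1/2}$. In particular,*

$$\langle G\rangle=G_{\rm cl}-\frac{G_{\rm cl}}g\Big[\delta_{\beta1}\Big(1+\frac{\kappa\gamma}g\Big)+O(g^{-1/8})\Big],\tag{3.8}$$

$${\rm var}\,G=\frac{G_{\rm cl}^2}{g^2}\Big[\frac2\beta+2\delta_{\beta1}\sum_cv_c^4+O(g^{-1/8})\Big].\tag{3.9}$$

For $N_1=N_2=1$ and $\gamma\to\infty$, the variable $z=2\beta\gamma(G-\frac12)+\delta_{\beta1}\kappa$ has the limiting density $\frac14(1+|z|-\delta_{\beta1}z)e^{-|z|}$. The case $\kappa=0$ is the non-Gaussian law of Ref. [5], which corrected the Gaussian stated in Ref. [3].

The new term has a simple origin. For $\beta=1$, the probability of returning to contact 1 by way of probe $p$ involves $T_{1p}T_{p1}=T_{1p}^2$. The average of this square exceeds $\langle T_{1p}\rangle^2$, and the relative excess is small only if the probe has many channels.

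## IV. Uniform dephasing of finite strength

We now fix $N_1$ and $N_2$ and take a sequence of arrangements in which the largest probe transparency tends to zero. We assume that $\gamma$ converges in $(0,\infty)$ and that $\nu$ converges weakly, and we denote the limits by $\gamma$, $\nu$, and $\kappa$. By compactness, $\nu$ always converges along a subsequence.

Gaussian vectors $\xi$ will have independent centered components with $\langle|\xi_\alpha|^2\rangle=1$, real for $\beta=1$ and complex for $\beta=2$. In any dimension, a shape $w$ and independent vectors $\xi_i$ define the positive semidefinite random matrix

$$\Phi_w=\Big(1-\sum_iw_i\Big)\mathbb 1+\sum_iw_i\,\xi_i\xi_i^\dagger .\tag{4.1}$$

It has mean $\mathbb 1$, and $\langle\|\Phi_w-\Phi_{w'}\|_2^2\rangle$ is a constant times $|w-w'|^2$. We write $\mathbb E_\nu$ for the average over $\Phi=\Phi_w$, with $w$ drawn from $\nu$.

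### A. Removal of distant levels

Let $U$ have eigenphases $\theta_\alpha\in(-\pi,\pi]$ and eigenvectors $u_\alpha$. Equation (2.2) is equivalent to

$$S=2(1+ix^{1/2}Kx^{1/2})^{-1}-1,\qquad K=\sum_\alpha\cot(\theta_\alpha/2)\,u_\alpha u_\alpha^\dagger,\qquad x=\frac{1-r}{1+r}.\tag{4.2}$$

Here $x_j\le\Gamma_j$ and $x_j=\frac14\Gamma_j+O(\Gamma_j^2)$, while $x_j=1$ in the contacts.

We use these standard properties of the circular ensembles [15]:

- The eigenvectors form a Haar orthogonal or unitary matrix, independent of the eigenphases.
- The levels $E_\alpha=M\theta_\alpha/2\pi$ have unit mean density. As $M\to\infty$ they converge to the sine process of index $\beta$, which has infinitely many points, all distinct.
- $\langle|{\rm tr}\,U^k|^2\rangle\le2M$ for $k\ge1$.

By Fourier expansion, the last property gives

$${\rm var}\sum_\alpha f(E_\alpha)\le2\int|f|^2dE .\tag{4.3}$$

By Fatou's lemma, this also holds for the sine process when $f$ is piecewise continuous with compact support.

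Let $K_R$ retain only the terms with $|E_\alpha|\le R$, and let $S_R$ be the corresponding unitary matrix (4.2). Put $K'=K-K_R$. The cotangent is odd and bounded in modulus by $M/(\pi|E_\alpha|)$. Averaging over the eigenvectors and using Eq. (4.3), we get for every $R>0$

$$\langle|K'_{jk}|^2\rangle\le CM^{-2}\big\langle{\rm tr}K'^2+({\rm tr}K')^2\big\rangle\le C/R .\tag{4.4}$$

The resolvent identity then gives $\langle\|S-S_R\|_2^2\rangle\le Cg^2/R$. Moreover,

$$\Delta(S,S_R)\le2\|S-r\|_2\|S-S_R\|_2+\|S-S_R\|_2^2 .$$

With Eq. (2.4), it follows that for $R\ge1$, uniformly along the sequence,

$$\langle\Delta(S,S_R)\rangle\le CR^{-1/2}.\tag{4.5}$$

### B. The limiting network

Suppose that $n$ levels are retained. Write their eigenvectors as the columns of $\Xi(\Xi^\dagger\Xi)^{-1/2}$, where $\Xi$ has $M$ independent Gaussian rows $\xi_j^\dagger$. Define the $n\times n$ matrices

$$H=(\Xi^\dagger\Xi)^{1/2}\tan(\theta/2)(\Xi^\dagger\Xi)^{1/2},\quad A_a=\sum_{j\in a}x_j\xi_j\xi_j^\dagger,\quad A=\sum_aA_a,\quad\mathcal G=(H+iA)^{-1},$$

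where $a$ runs over the terminals. Then $(S_R)_{jk}=\delta_{jk}-2i\sqrt{x_jx_k}\,\xi_j^\dagger\mathcal G\xi_k$, so that $T_{ab}=4\,{\rm tr}A_a\mathcal GA_b\mathcal G^\dagger$ for $a\ne b$.

With $B=\sum_aV_aA_a$, the probe conditions become

$$B=A_1+\mathcal M(B),\qquad\mathcal M(B)=\sum_pA_p\frac{{\rm tr}A_p\mathcal GB\mathcal G^\dagger}{{\rm tr}A_p\mathcal GA\mathcal G^\dagger}.$$

The conductance is $4\,{\rm tr}A_2\mathcal GB\mathcal G^\dagger$. The size of this linear problem no longer depends on the number of probes.

Now let $M\to\infty$ at fixed $R$. We may couple the levels so that they converge almost surely, and condition on them. Then $H\to\pi E\equiv\pi\,{\rm diag}(E_\alpha)$ in probability.

Let $f$ be Lipschitz and homogeneous of degree one on the positive semidefinite matrices. The $A_p$ are independent, so the variance of $\sum_pf(A_p)$ is at most $C\sum_p\sum_{j\in p}x_j^2\to0$. Its mean converges because $\langle f(\Phi_w)\rangle$ is continuous in $w$. Hence

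$$\sum_pf(A_p)\to\tfrac14\gamma\,\mathbb E_\nu f(\Phi)\quad\text{in probability}.\tag{4.6}$$

By uniform approximation on the matrices of trace one, this extends to continuous homogeneous $f$, uniformly over compact families. Thus $A$, $\mathcal G$, and $\mathcal M$ converge to

$$A=A_1+A_2+\tfrac14\gamma,\qquad\mathcal G=(\pi E+iA)^{-1},\qquad\mathcal M(B)=\frac\gamma4\,\mathbb E_\nu\Big[\Phi\,\frac{{\rm tr}\,\Phi\mathcal GB\mathcal G^\dagger}{{\rm tr}\,\Phi\mathcal GA\mathcal G^\dagger}\Big].\tag{4.7}$$

Here $E$ contains the points of the sine process in $[-R,R]$. The matrices $A_1$ and $A_2$ are sums of $N_1$ and $N_2$ independent terms $\xi\xi^\dagger$.

The limiting map $\mathcal M$ preserves positivity, and $\mathcal M(A)=\frac14\gamma\mathbb 1$. Also $\mathcal M(A_1+A_2)$ is positive definite, because $z^\dagger\Phi z>0$ almost surely for every fixed $z\ne0$. Therefore $\|\mathcal M(\mathbb 1)\|<1$, and $\mathcal M$ is a strict contraction on Hermitian matrices. The conductance of $S_R$ thus converges in distribution to

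$$G_R=4\,{\rm tr}\big[A_2\,\mathcal G\,(1-\mathcal M)^{-1}(A_1)\,\mathcal G^\dagger\big],\tag{4.8}$$

with $G_R=0$ if $n=0$.

By Eqs. (2.5) and (4.5), the laws of $G$ form a Cauchy sequence in the Wasserstein distance $W_1$. Their limit is within $CR^{-1/2}$ of the law of $G_R$. The argument applies jointly to $G_*$, for which $\nu=\delta_0$ and $\Phi=\mathbb 1$. If $\kappa=0$, the two limiting variables coincide for every $R$, so $\langle|G-G_*|\rangle\to0$.

### C. Comparison with a single probe

Let $\beta=1$ and $\kappa>0$. Define

$$J(S)=\min_{0\le u\le1}\sum_p|(1-u)T_{p1}-uT_{p2}| .$$

The summands are the moduli of the currents drawn by the probes when all are held at voltage $u$. Start from the minimizer for $G_*$, and move each probe voltage by $\pm\lambda$ in the direction that lowers $f^T\Lambda f$. Fact (ii) gives

$$G\le G_*-2\lambda J+2\lambda^2\|S-r\|_2^2 .$$

Averaging with Eq. (2.4) and optimizing $\lambda$,

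$$\langle G_*-G\rangle\ge\langle J\rangle^2/2g .\tag{4.9}$$

We have $|J(S)-J(S_R)|\le\Delta(S,S_R)$. By Eq. (4.6), $J(S_R)$ converges in distribution to

$$J_R=\gamma\min_u\mathbb E_\nu|{\rm tr}\,\Phi\rho_u|,\qquad\rho_u=\mathcal G[(1-u)A_1-uA_2]\mathcal G^\dagger .$$

In view of Eq. (4.5), it suffices to show that $\langle J_R\rangle$ stays away from zero as $R\to\infty$.

At fixed $w$, ${\rm tr}\,\Phi_w\rho_u$ is a Gaussian polynomial of degree two. Its variance is $2|w|^2\|{\rm Re}\,\rho_u\|_2^2$, with the real part taken entrywise. The $L^1$ and $L^2$ norms of such polynomials are equivalent, with an absolute constant [16]. Since $|w|\ge|w|^2$,

$$J_R\ge c\,\gamma\kappa\min_u\|{\rm Re}\,\rho_u\|_2 .$$

Let $\Psi$ be the $n\times N$ matrix of contact vectors. We attach one Gaussian row $\Psi_\alpha$ to each point of the sine process, the same for all $R$. Put $z_\alpha=(\pi E_\alpha+i\gamma/4)^{-1}$ and $F=1+i\sum_{|E_\alpha|\le R}z_\alpha\Psi_\alpha^T\Psi_\alpha$. The resolvent identity gives

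$$(\rho_u)_{\alpha\alpha'}=z_\alpha\bar z_{\alpha'}\,\Psi_\alpha Z\Psi_{\alpha'}^T,\qquad Z=F^{-1}D_u(F^{-1})^\dagger,$$

where $D_u$ is diagonal, with entries $1-u$ in contact 1 and $-u$ in contact 2. Hence $\|Z\|\ge\frac12\|F\|^{-2}$. By Eq. (4.3), $\langle\|F\|^2\rangle$ is bounded in $R$, because $\int|z|^2dE$ is finite and $\int_{-R}^Rz\,dE$ is bounded.

Restrict $\alpha,\alpha'$ to the $N(N+1)/2$ levels closest to zero. For large $R$, the real-linear map from Hermitian $Z$ to this block of ${\rm Re}\,\rho_u$ does not depend on $R$. It is almost surely injective, for the following reasons:

- If the diagonal entries vanish, then ${\rm Re}\,Z=0$, because the $\Psi_\alpha^T\Psi_\alpha$ span the real symmetric matrices.
- If the other entries vanish too, then ${\rm Im}\,Z=0$, because ${\rm Im}\,z_\alpha\bar z_{\alpha'}\ne0$ for $\alpha\ne\alpha'$ and the $\Psi_\alpha$ span $\mathbb R^N$.

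So there is an $\epsilon>0$ such that $J_R\ge\epsilon$ with probability at least $\frac12$, for all large $R$. This completes the proof of the following.

**Theorem 2.** *Fix $\beta\in\{1,2\}$, $N_1$, and $N_2$. Let the largest probe transparency tend to zero, while $\gamma$ converges in $(0,\infty)$ and $\nu$ converges weakly.*

*(a) $G$ converges in distribution. The limit depends on the probes only through $\gamma$ and $\nu$. It is the limit as $R\to\infty$ of the law of the variable (4.8), with error $O(R^{-1/2})$ in $W_1$.*

*(b) If $\kappa=0$, then $\langle|G-G_*|\rangle\to0$.*

*(c) If $\beta=1$ and $\kappa>0$, then $\lim\langle G\rangle<\lim\langle G_*\rangle$. Thus for $\beta=1$ the single-probe distribution is obtained if and only if $\kappa=0$.*

Every $\nu$ occurs, as one sees by taking many weak copies of finitely many finite shapes. The limiting mean is continuous in $\nu$, being a uniform limit of the continuous functions $\langle G_R\rangle$. For $\beta=1$ there is therefore a continuum of different conductance distributions at each $\gamma$.

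## V. Weak dephasing

Finally we take $N_1=N_2=1$, as in Ref. [3], and let $\gamma\to0$ with arbitrary probes.

Divide $K$ into a contact block $K_0$, a probe block $K_1$, and a probe–contact block $Z(1+K_0^2)^{1/2}$. The density of $K$ is proportional to $|\det(1+iK)|^{-(\beta M+2-\beta)}$ [13], and

$$\det(1+iK)=\det(1+iK_0)\,\det[1+ZZ^\dagger+i(K_1-ZK_0Z^\dagger)].$$

Shift $K_1$, rescale it on both sides by $(1+ZZ^\dagger)^{1/2}$, and integrate it out. One finds that $K_0$ has the density above with $M=2$. The matrix $Z$ is independent of $K_0$, with density proportional to $\det(1+Z^\dagger Z)^{-\beta(M+1)/2-1}$.

Equivalently, the rows of $Z$ are $\xi_j^\dagger Q^{1/2}$, where the independent $2\times2$ matrix $Q^{-1}$ is a sum of $3+2/\beta$ independent terms $\xi\xi^\dagger$. This is the time-delay distribution of Ref. [17], and $\langle{\rm tr}\,Q\rangle=1$.

Let $u=(1+K_0^2)^{1/2}(1+iK_0)^{-1}$. The unitary matrix $u^2$ is the scattering matrix without probes. The conductance without probes, $T=|(u^2)_{21}|^2$, has mean $\frac13$ for $\beta=1$ and is uniform on $[0,1]$ for $\beta=2$ (see Ref. [3]).

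Restrict $x$ to the probe channels and put $\Theta=x^{1/2}[K_1-iZ(1-iK_0)Z^\dagger]x^{1/2}$. Block inversion of Eq. (4.2) gives

$$S=\begin{pmatrix}u^2-2uZ^\dagger x^{1/2}\mathcal Rx^{1/2}Zu&-2iuZ^\dagger x^{1/2}\mathcal R\\-2i\mathcal Rx^{1/2}Zu&2\mathcal R-1\end{pmatrix},\qquad\mathcal R=(1+i\Theta)^{-1}.\tag{5.1}$$

Here $\|\mathcal R\|\le1$ and $\|\mathcal R-1\|_2\le\|\Theta\|_2$. Define

$$B_p=4\sum_{j\in p}x_jQ^{1/2}\xi_j\xi_j^\dagger Q^{1/2},\qquad\tau_p={\rm tr}B_p,\qquad\tau=\sum_p\tau_p,$$

$$\delta G_p=-{\rm Re}\big[\overline{(u^2)_{21}}\,(uB_pu)_{21}\big]+\frac{(uB_pu^\dagger)_{22}(u^\dagger B_pu)_{11}}{\tau_p}.$$

We claim that the probes act additively to first order:

$$\Big|G-T-\sum_p\delta G_p\Big|\le C\min\{\tau,\ \tau^2+\|\Theta\|_2^2\}.\tag{5.2}$$

The first bound follows directly from Eq. (5.1) and $G=T_{21}+\sum_pT_{2p}V_p$.

For the second, put $e_p=T_{p1}+T_{p2}$, and let $o_p=\sum_{q\ne p}T_{pq}$ be the sum over the other probes. The probe condition gives $|V_p-T_{p1}/e_p|\le o_p/(e_p+o_p)$, and double stochasticity gives $T_{2p}\le e_p+o_p$. Replacing each $V_p$ by $T_{p1}/e_p$ therefore changes $G$ by at most $\sum_po_p\le4\|\Theta\|_2^2$.

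Next set $\mathcal R=1$ in $T_{2p}$, $T_{p1}$, and $T_{p2}$. The new values satisfy $T_{2p}\le e_p=\tau_p$, so $T_{2p}T_{p1}/e_p$ changes by at most the sum of the three changes. Summed over $p$, this is at most $C\tau\|\Theta\|_2$. Expanding $T_{21}$ to first order costs $C(\tau\|\Theta\|_2+\tau^2)$. This proves Eq. (5.2).

The variables $\tau/\gamma$ are uniformly integrable over all arrangements. Indeed, they are bounded multiples of convex combinations of copies of $\xi^\dagger Q\xi$.

The variables $\|\Theta\|_2/\gamma$ are tight. Indeed, $\|\Theta\|_2\le\|x^{1/2}K_1x^{1/2}\|_2+\tau\|1-iK_0\|$. For small $R$ we have $K=K'$ with probability at least $1-2R$, and Eq. (4.4) then controls the first term.

It follows that the right side of Eq. (5.2) has average $o(\gamma)$, uniformly in the arrangement. So does $(G-T)^2\le C\min\{\tau,\tau^2\}$.

It remains to average $\delta G_p$. In terms of Pauli matrices, $B_p=\frac12(\tau_p+\mathbf b\cdot\boldsymbol\sigma)$, and

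$$m_p\equiv\frac{\det B_p}{\tau_p}=\frac{\tau_p}4-\frac{|\mathbf b|^2}{4\tau_p}.\tag{5.3}$$

The direction of $\mathbf b$ is independent of $u$, $\tau_p$, and $m_p$. It is uniform on the sphere for $\beta=2$, and on the circle in the $xz$ plane for $\beta=1$. The Bloch vectors of $u^\dagger e_2$ and $ue_1$ have scalar product $2T-1$. For $\beta=1$, $u$ is symmetric, so their $y$ components are equal and their $xz$ components are opposite. Averaging over the direction gives

$$\delta G_p\to\begin{cases}\frac18(1-3T)\,\tau_p+\frac12(1-T)\,m_p,&\beta=1,\\[2pt]-(T-\frac12)\,(\frac13\tau_p+\frac23m_p),&\beta=2.\end{cases}$$

Up to errors $O(\gamma\gamma_p)$, we have $\langle\tau_p\rangle=\gamma_p$ and $\langle m_p\rangle=\gamma_ph(w(p))$, where

$$h(w)=\Big\langle\frac{\det Q\Phi_w}{{\rm tr}\,Q\Phi_w}\Big\rangle\tag{5.4}$$

and $\Phi_w$ has dimension two.

The function $h$ vanishes only if $\Phi_w$ is singular, that is, for $w=(1,0,\dots)$. Expression (5.3) is concave in $B_p$, and equality in Jensen's inequality requires $\mathbf b/\tau_p$ to be constant. Applying this at fixed $Q$ gives $h(w)<h(0)$ for $w\ne0$. Finally, $h(0)=\langle1/{\rm tr}\,Q^{-1}\rangle$, where ${\rm tr}\,Q^{-1}$ is a sum of 10 squared real Gaussians ($\beta=1$) or 8 unit exponentials ($\beta=2$). We conclude:

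**Theorem 3.** *Let $N_1=N_2=1$. As $\gamma\to0$, uniformly over all arrangements of probes,*

$$\langle G\rangle=\frac13+\frac\gamma3\int h\,d\nu+o(\gamma)\qquad(\beta=1),\tag{5.5}$$

$${\rm var}\,G=\frac1{12}-\frac\gamma{18}-\frac\gamma9\int h\,d\nu+o(\gamma)\qquad(\beta=2).\tag{5.6}$$

*The function $h\ge0$ vanishes only for a single-channel probe. Its maximum, $\frac18$ for $\beta=1$ and $\frac17$ for $\beta=2$, is attained only at $w=0$.*

For one single-channel probe, Eqs. (5.5) and (5.6) agree with the closed formulas of Ref. [3]. There $\langle G\rangle$ was found to be independent of the coupling. Theorem 3 shows that this persists, to first order, for uniformly distributed single-channel probes: they give $\langle G\rangle=\frac13+o(\gamma)$, whereas the model of Ref. [5] gives $\frac13+\frac1{24}\gamma+o(\gamma)$.

Equation (5.6) also complements Theorem 2(c). For $\beta=2$, single-channel contacts, and any $\nu\ne\delta_0$, the limiting distribution differs from the single-probe one when $\gamma$ is small enough.

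## VI. Conclusion

In the voltage-probe model of a chaotic cavity, the dephasing rate does not determine the conductance distribution, even when the dephasing is spatially uniform. One must also specify how many channels share a voltage. At finite $\gamma$ this information enters through the measure $\nu$. For large $N+\gamma$ it enters only through the number $\kappa$.

At large $N+\gamma$, the parameter $\kappa$ shifts the mean for $\beta=1$ and leaves the leading variance unchanged. It therefore cannot be absorbed into a redefinition of $\gamma$, and it could be measured by comparing the two. For single-channel probes with $N+\gamma\gg1$ and $\gamma/N$ bounded below, fitting the weak-localization correction to Eq. (1.1) returns $\gamma^2/(N+2\gamma)$ instead of $\gamma$.

We have assumed the circular ensemble, ideal contacts, a fixed energy, and no spin-orbit scattering. The exponent $1/8$ in Theorem 1 is presumably not optimal. For $\beta=2$ we have proved that the limiting distributions differ only for weak dephasing and single-channel contacts. Which $\kappa$ describes a given inelastic process is a microscopic question that the model does not answer.
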